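# Inverse-Ackermann Decision Depth in Deadline-Constrained Online Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many scheduling decisions a unit of resource needs in online allocation with adversarial arrivals in $[0,1]$, a hard deadline $H\ge3$, and a horizon $T\ge H$. The benchmark is the best fixed distribution over service ages. Asgari's controller decides on each unit up to $\lceil\log_2H\rceil$ times and has regret $O(L_u\sqrt{HT}+L_xH^{3/2}\sqrt T)$, where $L_u,L_x$ bound the consumption and storage marginals of jointly convex costs.

Call a controller $r$-stage if it decides on each unit at most $r$ times, with each decision fixing either the service round or the time of the next decision. We attain Asgari's regret order with $\alpha(H)+3$ stages, where $\alpha$ is the inverse Ackermann function.

For consumption-only costs we prove converses. The order $L_u\sqrt{HT}$ is optimal, and for large $H$, attaining it at every horizon requires at least $\alpha(H)-1$ stages. With $r$ fixed, average regret can vanish exactly when $T/H$ outgrows the $r$-th term of the sequence $\log H,\log\log H,\log^*H,\log^{**}H,\dots$. One stage has minimax regret $\Theta(L_u\min\{T,\sqrt{HT\log H}\})$, whereas two stages attain the optimal order once $T\ge4H^2$.

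## 1 Introduction

A scheduler can give incoming work a service time immediately, or set the work aside and reconsider it later. Reconsideration lets it use costs observed in the meantime, but each review means handling the same work again. This paper determines how many reviews online learning requires under a hard deadline.

We use the model of Asgari [1]. A divisible arrival must be consumed within $H$ rounds, convex costs are revealed after each action, and the controller competes with fixed distributions over service ages. The controller of [1] passes every arrival down a binary tree of age intervals and postpones each split until its interval starts. That paper motivates the design by the information lost through early commitment. It does not determine whether postponement is necessary, or how much is needed.

The answer is governed by the Ackermann hierarchy. The logarithmic depth of the tree can be reduced to $\alpha(H)+O(1)$. For consumption-only costs it cannot be reduced further without losing the optimal regret order at some horizon.

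Both directions depend on the fact that the benchmark's extreme policies are time shifts of one arrival sequence. An adversary can reveal the digits of a good shift on nested time scales, so that each review exposes only the next obstacle. On the other hand, a Fourier argument shows that at any scale only a few age intervals can be difficult to finish with a single decision. A controller can track those intervals and skip most of the tree.

### 1.1 Contributions and organization

Assume $3\le H\le T$. Let $\lambda_1,\lambda_2,\lambda_3,\lambda_4,\dots$ be the hierarchy $\log,\log\log,\log^*,\log^{**},\dots$ defined in Section 3.3.

1. **Decision depth up to an additive constant.** For jointly convex costs, $\alpha(H)+3$ stages give regret $O(L_u\sqrt{HT}+L_xH^{3/2}\sqrt T)$ (Theorem 6.2). For consumption-only costs and large $H$, a guarantee of this order at all horizons needs at least $\alpha(H)-1$ stages (Theorem 7.6).

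2. **The learning horizon at each fixed depth.** For consumption-only costs, $r$-stage regret is $\Omega(8^{-r}L_u\min\{T,H\lambda_r(H)\})$ (Theorem 7.2). Average regret can be made to vanish once $T/(H\lambda_r(H))\to\infty$ (Theorem 5.3).

3. **Long horizons.** For consumption-only costs, one stage has minimax regret $\Theta(L_u\min\{T,\sqrt{HT\log H}\})$ (Theorem 7.5). Two stages remove the logarithm when $T\ge4H^2$ (Theorem 6.2).

As a baseline, Proposition 7.1 gives an $\Omega(L_u\sqrt{HT})$ bound for unrestricted controllers, which closes the consumption-only gap left in [1].

Sections 2–4 give the related work, model, and basic reductions. Sections 5 and 6 construct the controllers, and Section 7 proves the lower bounds. Sections 8 and 9 list open questions and conclude.

## 2 Related Work

### 2.1 Scheduling filters and storage control

Fixed age distributions are the delay-constrained filters of Khojastepour and Sabharwal [2]. The closest work is [1], from which we take the model, the linearization, and the idea of deciding on an age interval when it begins. Its analysis specializes laminar regret decomposition [3], as does the telescoping step in our Lemma 6.1. For consumption-only costs, [1] places the minimax regret between orders $L_u\sqrt T$ and $L_u\sqrt{HT}$. Related guarantees for decaying storage without deadlines appear in [4, 5]. These papers do not restrict how often stored resource is reconsidered.

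### 2.2 Delayed feedback and learning tools

Weinberger and Ordentlich [6] treat delayed prediction using interleaved learners and block lower bounds. Block constructions also appear in optimization with memory [7] and in [1, 5], and Proposition 7.1 adapts them. Delayed expert advice gives our one-stage upper bound. Its general lower bound does not transfer directly, because the losses here must be correlations of an arrival sequence with a price sequence.

Lemma 5.1 combines adaptive gradient steps [8] with a saddle-point choice in the manner of Blackwell [9] and defensive forecasting [10]. Proposition 5.2 indexes experts by a few exceptional times, a device familiar from tracking [11] and agnostic online classification [12]. Assigning a separate group of trials to each hidden bit, as in Theorem 7.5, also follows [12].

### 2.3 Limited rescheduling and slowly growing functions

Bender et al. [13] maintain feasible schedules for instances with sufficient slack, using a log-star number of reallocations per request. Their objective is feasibility under insertions and deletions. Altschuler and Talwar [14] limit how often a learner changes its action. Our controllers may update their policy in every round; the limit applies to each unit of resource.

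Inverse-Ackermann depth tradeoffs are classical for range queries; see Alon and Schieber [15]. Our recursion through sparse checkpoints is in that tradition.

### 2.4 Scope of the contribution

The contribution is the tradeoff between decision depth and regret. Its main ingredients are Lemma 5.1, the routing and reserve constructions, and the nested instance of Section 7.2. The depth lower bounds concern consumption-only costs, and the separations among $r\ge2$ stages occur at short horizons. We make no claim of computational efficiency.

## 3 Model, Decision Depth, and Benchmark

Write $[n]=\{1,\dots,n\}$. Logarithms without a base are natural, and $f^{\circ k}$ is the $k$-fold iterate of $f$.

### 3.1 Dynamics and regret

The integers $3\le H\le T$ are known. The stock obeys
$$x_1=0,\qquad x_{t+1}=x_t-u_t+w_t,\qquad w_t\in[0,1].$$
A fraction $q_{s,i}\ge0$ of arrival $w_s$ is served in round $s+i$, where $\sum_{i=1}^Hq_{s,i}=1$. Thus $u_t=\sum_iw_{t-i}q_{t-i,i}$, with $w_s=0$ for $s\le0$.

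After choosing $u_t$, the controller observes $w_t$ and a convex cost $c_t$ on $\{0\le u\le x\le H\}$. It pays $c_t(x_t,u_t)$. At any point it can obtain a joint subgradient $(\zeta^x,\zeta^u)$ with $|\zeta^x|\le L_x$ and $|\zeta^u|\le L_u$. The known constants $L_x,L_u$ are not both zero. Arrivals and costs vanish after round $T$.

A fixed policy uses the same distribution $\mathbf m$ on $[H]$ for every arrival. Regret is the controller's total cost minus that of the best fixed policy, each evaluated on its own trajectory.

### 3.2 Controllers with few stages

**Definition 3.1 ($r$-stage controller).** A *parcel* is a portion of one arrival. At the end of round $s$, the arrival $w_s$ is a single parcel awaiting a decision. A *decision* at the end of round $t$ splits a parcel into finitely many parcels, using the observations through round $t$ and any internal randomness. Each resulting parcel is either

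- *booked* irrevocably for service in a specified round $t'>t$, or
- *deferred* to a decision at the end of a specified round $t'\ge t$.

A controller is *$r$-stage* if it meets every deadline and each line of descent of parcels contains at most $r$ decisions.

Observation and computation are unrestricted, and different parts of an arrival may be reviewed at different times. One-stage controllers fix the whole schedule on arrival. The controller of [1] is $\lceil\log_2H\rceil$-stage.

Let $\mathfrak R^{(r)}_{T,H}(L_x,L_u)$ be the minimax expected regret of $r$-stage controllers against inputs fixed in advance. Omit the superscript for unrestricted causal deadline-feasible controllers. Our upper bounds use deterministic controllers and hold on every realized input.

### 3.3 The Ackermann hierarchy

For integers $m\ge0$ and $j\ge1$, define
$$A_1(m)=2^m,\qquad A_{j+1}(0)=1,\qquad A_{j+1}(m+1)=A_j(A_{j+1}(m)).$$
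These values are powers of two, increasing in $m$ and nondecreasing in $j$, and $A_j(2)=4$. Put
$$\lambda_1(H)=\lceil\log_2H\rceil,\qquad \lambda_2(H)=\lceil\log_2\log_2H\rceil,$$
$$\lambda_r(H)=\min\{m:A_{r-1}(m)\ge H\}\quad(r\ge3),\qquad \alpha(H)=\min\{j:A_j(3)\ge H\}.$$
In particular, $\lambda_3=\log^*$.

## 4 Causal Rules on Age Intervals

### 4.1 Reduction to a price sequence

Let $(\zeta_t^x,\zeta_t^u)$ be the subgradient at the controller's realized pair, taken to be zero after $T$. Define
$$G=2L_u+2HL_x,\qquad \xi_t=\frac1G\Big(\zeta_t^u+\sum_{k\le t}\zeta_k^x\Big).$$
Then
$$|\xi_t-\xi_{t'}|\le1\quad\text{whenever }|t-t'|\le2H. \tag{4.1}$$

**Lemma 4.1 (Linearization; cf. [1, Lemma 6.2]).** Regret is at most
$$G\max_{i\in[H]}\sum_sw_s\Big(\sum_{i'}q_{s,i'}\xi_{s+i'}-\xi_{s+i}\Big).$$

*Proof.* By convexity it suffices to compare linearized costs. A unit arriving at $s$ and served at $s+i$ contributes to $u_{s+i}$ and to $x_{s+1},\dots,x_{s+i}$. Its linearized cost is $G\xi_{s+i}-\sum_{k\le s}\zeta^x_k$. The last sum does not depend on $i$ and cancels in the comparison. The resulting linear function of $\mathbf m$ is optimized at a single age. □

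### 4.2 Cells and rules

Let $\bar H<2H$ be the least power of two that is at least $H$. A *cell* is an interval $I=\{o+1,\dots,o+d\}$, where $d\le\bar H$ is a power of two, $d$ divides $o$, and $0\le o<H$. The *root* is $[\bar H]$. For arrival $s$, the cell $I$ *opens* at the end of round $s+o$.

Let $S$ be an interval of arrival times. A *rule* $\pi$ for $I$ on $S$ takes over a parcel of arrival $s\in S$ when $I$ opens. It serves the parcel at ages in $I\cap[H]$, in proportions $q^\pi_{s,i}$ determined causally by $(w,\xi)$. The rule is $r$-stage if it uses at most $r$ successive decisions.

To *send* a parcel to a rule is to defer it until the rule's cell opens. For a singleton cell we book the parcel directly, so a singleton has a zero-stage rule. An $r$-stage rule for the root is an $r$-stage controller.

Define the losses
$$V_s(i)=w_s\xi_{s+i},\qquad V_s(\pi)=\sum_iq^\pi_{s,i}V_s(i).$$
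Rules are simulated even when they receive no resource, so $V_s(\pi)$ is known by the end of round $s+o+d$. By (4.1), any two losses of the same arrival differ by at most one. The *tail regret* of a rule is
$$\operatorname{Tail}(\pi)=\max_{i\in I\cap[H]}\ \max_{S'}\ \sum_{s\in S'}\big(V_s(\pi)-V_s(i)\big),$$
where $S'$ ranges over the final segments of $S$, including the empty one.

**Lemma 4.2 (Mixing with one decision).** Let $I$ have length $d$, and let $S$ consist of consecutive blocks $S_1,\dots,S_n$ of $d$ arrival times. Suppose each of $M$ experts names, for every block, an $r$-stage rule for a subcell of $I$. The name must be available when $I$ opens for the block's first arrival. Then some $(r+1)$-stage rule for $I$ has total loss at most that of any expert plus $d\sqrt{n\log M}$.

*Proof.* The losses in block $b$ are known by the end of round
$$\max S_b+o+d=\min S_{b+2}+o-1. \tag{4.2}$$
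Run exponential weights separately on the odd and even blocks. When $I$ opens, divide the parcel among the named rules according to the current weights. The losses of a block lie in an interval of length $d$, so (A.1), summed over the two parities, gives the bound. □

## 5 Regret Analysis with Few Stages

### 5.1 Most cells need only one decision

Divide a cell of length $d$ into subcells of length $D$, and consider $d$ arrivals. Separate exponential-weights learners have regret $O(\sqrt{dD\log D})$ each, so their squared regrets sum to $O(d^2\log D)$. The next lemma removes the logarithm by coordinating the subcells.

**Lemma 5.1 (Simultaneous completion).** Let $I$ be a cell of length $d$, let $S$ be an interval of $d$ arrival times, and let $K\in[2,d]$ be a power of two. The subcells $J\subset I$ of length $d/K$ have one-stage rules $\pi_J$ on $S$ such that, on every input,
$$\boxed{\sum_J\operatorname{Tail}(\pi_J)^2\le(17d)^2.} \tag{5.1}$$

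*Proof.* Put $D=d/K$ and $s_0=\min S$. Let $J_a$ be the subcell starting at age $o+aD+1$. Give $J_0$ any one-stage rule; its tail regret is at most $d$. From now on $a\ge1$.

*Batches and windows.* For $0\le b<K$, define $W_b\in\mathbb R^{2D}$ by $W_b(z)=w_{s_0+bD+z}$ for $0\le z<D$, with the other coordinates zero. Let $W_b^y$ be its right shift by $y\in\{0,\dots,D-1\}$. Put
$$t_j=s_0+o+1+jD,\qquad X_j(z)=\xi_{t_j+z}-\min_{0\le z'<2D}\xi_{t_j+z'}\quad(0\le z<2D).$$
By (4.1), $X_j\in[0,1]^{2D}$.

The rule for $J_a$ uses one age distribution throughout batch $b$. This amounts to choosing a service profile
$$U_{a,b}\in\mathcal U_{a,b}=\operatorname{conv}\{W_b^y:\ 0\le y<D,\ o+aD+1+y\le H\}.$$
All these profiles have the same total mass. The batch regret against age $o+aD+1+y$ is therefore $\langle U_{a,b}-W_b^y,X_{a+b}\rangle$.

We choose all profiles with $a+b=j$ at the end of round $t_j-1$. This is no later than the opening of $J_a$ for any arrival in batch $b$. At that time $W_b$ is known, since $a\ge1$, and so are $X_{j-2},X_{j-4},\dots$. We run the following procedure separately for odd and even $j$. Until the last step of the proof, all sums refer to one parity.

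*Auxiliary learners.* Let $\omega=\exp(\pi\mathrm i/D)$, and use the unitary Fourier transform on $\mathbb Z_{2D}$. For real $f$,
$$\langle W_b^y,f\rangle=\sum_\theta\omega^{-\theta y}\,\widehat W_b(\theta)\overline{\widehat f(\theta)}. \tag{5.2}$$
Step $j$ will also choose a forecast $Y_j\in[0,1]^{2D}$. Write
$$f_j=X_j-Y_j,\qquad g_{a,b}(\theta)=\widehat W_b(\theta)\overline{\widehat f_{a+b}(\theta)}.$$
For each pair $(a,\theta)$, run the learner of Lemma A.2 on the complex unit disc, with successive losses $\nu\mapsto\operatorname{Re}(\nu g_{a,b}(\theta))$. Its iterate $\nu_{a,b}(\theta)$ depends only on earlier steps of the same parity. Define $h_{a,b}\in\mathbb R^{2D}$ by
$$\langle h_{a,b},f\rangle=\operatorname{Re}\sum_\theta\nu_{a,b}(\theta)\widehat W_b(\theta)\overline{\widehat f(\theta)}.$$
Parseval's identity gives $\|h_{a,b}\|_2\le\|W_b\|_2\le\sqrt D$.

Also maintain numbers $Q_a$, initially zero. After observing $X_{a+b}$, update
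$$Q_a\leftarrow\max\{0,Q_a+\delta_{a,b}\},\qquad \delta_{a,b}=\langle U_{a,b}-h_{a,b},f_{a+b}\rangle.$$

*Choice of profiles.* At step $j$, take a saddle point $((U_{a,b}),Y_j)$ of
$$\min_{U_{a,b}\in\mathcal U_{a,b}}\ \max_{Y\in[0,1]^{2D}}\ \sum_{a+b=j}Q_a\langle U_{a,b}-h_{a,b},Y\rangle.$$
It exists by the minimax theorem. If $Q_a>0$, then $U_{a,b}$ minimizes $\langle\cdot,Y_j\rangle$ over $\mathcal U_{a,b}$. If $Q_a=0$, replace $U_{a,b}$ by such a minimizer, which does not affect the objective. Consequently, for every admissible shift $y$,
$$\langle U_{a,b}-W_b^y,Y_j\rangle\le0,\qquad\text{and}\qquad\sum_{a+b=j}Q_a\delta_{a,b}\le0. \tag{5.3}$$

By the second inequality, step $j$ increases $\sum_aQ_a^2$ by at most $\sum_{a+b=j}\delta_{a,b}^2$. Each $|\delta_{a,b}|$ is at most $2\sqrt D\sqrt{2D}$, and there are at most $K^2$ pairs in total. The final values therefore satisfy
$$\|Q\|_2\le\sqrt8\,d. \tag{5.4}$$
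Moreover, the final $Q_a$ dominates every suffix sum of $(\delta_{a,b})_b$.

*Regret.* By (5.2) and the first inequality in (5.3),
$$\langle U_{a,b}-W_b^y,X_{a+b}\rangle\le\delta_{a,b}+\sum_\theta\operatorname{Re}\big[(\nu_{a,b}(\theta)-\omega^{-\theta y})g_{a,b}(\theta)\big].$$
By Lemma A.2, any suffix of batches thus has regret at most $Q_a+3\sigma_a$, where
$$\sigma_a=\sum_\theta\Big(\sum_b|g_{a,b}(\theta)|^2\Big)^{1/2}.$$
The map $(a,b)\mapsto(b,a+b)$ is injective. Minkowski's inequality, Cauchy–Schwarz, and Parseval's identity give
$$
\begin{aligned}
\|\sigma\|_2&\le\sum_\theta\Big(\sum_{a,b}|\widehat W_b(\theta)|^2|\widehat f_{a+b}(\theta)|^2\Big)^{1/2}\\
&\le\sum_\theta\Big(\sum_b|\widehat W_b(\theta)|^2\Big)^{1/2}\Big(\sum_j|\widehat f_j(\theta)|^2\Big)^{1/2}\\
&\le\Big(\sum_b\|W_b\|_2^2\Big)^{1/2}\Big(\sum_j\|f_j\|_2^2\Big)^{1/2}\le\sqrt2\,d.
\end{aligned}
$$
The last step uses that there are at most $K$ windows of each parity.

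Finally, add the two parities. A final segment of $S$ may also contain one partial batch, which costs at most $D$ per cell. Including $J_0$, the vector of tail regrets has norm at most
$$2(\sqrt8+3\sqrt2)d+D\sqrt K+d<17d.\qquad\square$$

### 5.2 Routing through sparse checkpoints

For $0<\rho\le1$, put $\phi(\rho)=\sqrt{\rho\log(e/\rho)}$. This function is increasing, and
$$\rho\le\sqrt\rho\le\phi(\rho),\qquad \phi(\rho/16)\le\phi(\rho)/2. \tag{5.5}$$

**Proposition 5.2 (Routing).** Let $j\ge1$ and $1\le m\le n$ be integers. Let $I$ be a cell of length $d$, and let $S$ be an interval of $nd$ arrival times. Let $K\le\min\{d,A_j(m)\}$ be a power of two, and suppose each subcell $J$ of length $d/K$ has a one-stage rule $\pi_J$ on $S$. Then $I$ has a $(j+1)$-stage rule $\pi$ such that, for every $J$ and $i\in J\cap[H]$,
$$\sum_{s\in S}\big(V_s(\pi)-V_s(i)\big)\le14\,nd\,\phi(m/n)+\operatorname{Tail}(\pi_J). \tag{5.6}$$

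*Proof.* For $j=1$, apply Lemma 4.2 to the at most $2^m$ given rules. Assume the claim for $j$, and let $K\le A_{j+1}(m)$. Put $\rho=m/n$ and divide $S$ into $n$ blocks of length $d$.

*Checkpoints.* Let $\kappa\in[16/\rho,32/\rho)$ be a power of two, and set
$$K_k=\min\{K,\ \kappa A_{j+1}(k)\}.$$
Let $k_*\le m$ be the first index with $K_{k_*}=K$. For $0\le k\le k_*$, call the subcells of length $d/K_k$ *level $k$*.

For each block and each level $k\ge1$, simulate the rules of Lemma 5.1 on that block. Call a cell *hard* in the block if its rule has tail regret above $d\sqrt\rho$. By (5.1), each level has at most $289/\rho$ hard cells in each block.

For each block and each cell $Z$ of level $k<k_*$, apply the induction hypothesis inside $Z$. Use that block's level-$(k+1)$ rules as the given rules, with parameters
$$n'=K_k,\qquad m'=A_{j+1}(k),\qquad K'=K_{k+1}/K_k\le A_j(m').$$
Here $m'/n'=1/\kappa$. By (5.5), we obtain a $(j+1)$-stage rule for $Z$ whose regret in the block against an age $i\in Z\cap[H]$ is at most
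$$7d\,\phi(\rho)+d\sqrt\rho\le8d\,\phi(\rho), \tag{5.7}$$
unless the level-$(k+1)$ cell containing $i$ is hard in that block.

*Experts.* An expert occupies one cell in each block. At a level below $k_*$, it names the rule just constructed for that cell and block. At level $k_*$, it names the given rule $\pi_J$.

An expert is specified by an initial level-zero cell and a word in $\{0,\dots,\lfloor289/\rho\rfloor\}^n$ with at most $m$ nonzero letters. A letter $p\ne0$ in position $b$ tells it to move, before block $b$, to the $p$-th cell of the next level that was hard in block $b-2$. If there is no such cell, it stays. These moves are causal by (4.2). The number $M$ of experts satisfies
$$M\le\frac{32}\rho\Big(\frac e\rho\Big)^m\Big(\frac{289}\rho\Big)^m,\qquad \log M\le11m\log(e/\rho).$$
Lemma 4.2 gives a $(j+2)$-stage rule whose loss exceeds that of any expert by at most $4nd\,\phi(\rho)$.

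*Comparison with an age.* Fix $i\in J\cap[H]$. Some expert always occupies a cell containing $i$, and advances before block $b$ exactly when the next cell containing $i$ was hard in block $b-2$.

Call a block *bad* if this expert is at a level below $k_*$ and the next cell containing $i$ is hard in that block. Two blocks after a bad block, the expert has left that level. Hence there are at most $2m$ bad blocks, and each has regret at most $d$.

Every other block below level $k_*$ satisfies (5.7). The blocks at level $k_*$ form a final segment of $S$ and contribute at most $\operatorname{Tail}(\pi_J)$. Since $2md\le2nd\,\phi(\rho)$, the total is at most $(4+2+8)nd\,\phi(\rho)+\operatorname{Tail}(\pi_J)$. □

### 5.3 Upper bounds at each depth

For the rest of Sections 5 and 6, let $n\ge1$ be the least power of two with $N:=n\bar H\ge T$. Then $N<2T$. We use the arrival times $S=[N]$.

**Theorem 5.3 (Fixed depth).** For $r\ge1$, put $\rho_r=\min\{1,H\lambda_r(H)/T\}$. Then
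$$\boxed{\mathfrak R^{(r)}_{T,H}(L_x,L_u)\le40\,G\,T\sqrt{\rho_r\log(e/\rho_r)}.} \tag{5.8}$$
Also, $\mathfrak R^{(1)}_{T,H}(L_x,L_u)\le G\min\{T,2\sqrt{HT\log H}\}$.

*Proof.* By Lemma 4.1, every controller has regret at most $GT$. Mixing the $H$ singleton rules by Lemma 4.2 uses one stage and has excess loss at most $\bar H\sqrt{n\log H}$. This proves the last claim.

Put $m=\lambda_r(H)$. If $m>n$, then $\rho_r\ge1/2$ and the bound $GT$ suffices. Otherwise, we obtain excess loss at most $14N\phi(m/n)$ as follows.

- For $r=1$, use the preceding bound.
- For $r=2$, divide the root into cells of length $\bar H/2^m$. Mixing ages within each cell costs at most $\bar H\sqrt{n2^{-m}\log H}\le\bar H\sqrt n$. Mixing the cells costs at most $\bar H\sqrt{nm}$.
- For $r\ge3$, apply Proposition 5.2 to the root and its singletons, with $j=r-1$. We have $\bar H\le A_{r-1}(m)$, and singleton rules have zero tail regret.

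Since $m/n\le2\rho_r$, we have $\phi(m/n)\le\sqrt2\,\phi(\rho_r)$. Now use $N<2T$ and Lemma 4.1. □

## 6 Reserves and the Optimal Regret Order

Two further stages remove the logarithm in (5.8). The upper levels of a binary tree learn slowly, so their splits can be approximated on arrival. Small reserves then correct the approximation exactly, and no parcel has to visit more than one reserve.

**Lemma 6.1 (Two decisions simulate the upper tree).** Let $2^k=\min\{n,\bar H\}$. Suppose every cell $J$ of length $\bar H/2^k$ has an $r$-stage rule $\pi_J$ on $[N]$, where $r\ge0$. Then some $(r+2)$-stage rule for the root has total loss at most
$$\min_J\sum_sV_s(\pi_J)+18\sqrt{\bar HN}.$$

*Proof.* Cells at depth $\ell$ have length $d_\ell=\bar H2^{-\ell}$. For $\ell<k$, set
$$\eta_\ell=\frac1{5\sqrt{d_\ell N}},\qquad \epsilon_\ell=\eta_\ell\bar H=\frac15\sqrt{2^\ell/n}.$$
Since $2^k\le n$, we have $\sum_{\ell<k}\epsilon_\ell<1/2$.

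*The target allocation.* At depth $k$, put $V_{s,J}=V_s(\pi_J)$. For a child $I'$ of a cell $I$ at depth $\ell<k$, define
$$p_s(I'\mid I)\propto\exp\Big(-\eta_\ell\sum_{s'\le s-d_\ell}V_{s',I'}\Big),\qquad V_{s,I}=\sum_{I'}p_s(I'\mid I)V_{s,I'}.$$
A cell with only one child has a trivial split. The split $p_s(\cdot\mid I)$ is known when $I$ opens. Telescoping along the path to $J$ and using Lemma A.1 gives
$$\sum_s(V_{s,\mathrm{root}}-V_{s,J})\le\sum_{\ell<k}\frac{26}5\sqrt{d_\ell N}\le18\sqrt{\bar HN}.$$
It remains to deliver to each $J$ the product of the splits along its path.

*Approximation on arrival.* Define $\tilde p_s$ by restricting the sum in the exponent to $s'\le s-\bar H$. These splits are all known at the end of round $s$. At depth $\ell$, the log odds of $p_s$ and $\tilde p_s$ differ by at most $\epsilon_\ell$, and hence so do their log probabilities.

Fix $s$. Let $q^\ell$ be the distribution on depth-$k$ cells that uses $p_s$ at depths less than $\ell$ and $\tilde p_s$ at the remaining depths. Then $q^0$ is known on arrival and $q^k$ is the target. Every $q^\ell$ is at most $e^{1/2}q^0$ pointwise, so
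$$|q^{\ell+1}(J)-q^\ell(J)|\le2\epsilon_\ell q^0(J). \tag{6.1}$$
For a cell $I$ at depth $\ell$, the masses $q^{\ell+1}(I)$ and $q^\ell(I)$ are equal. The restrictions of both distributions to $I$ are known when $I$ opens.

*Implementation.* On arrival, send fraction $(1-2\sum_\ell\epsilon_\ell)q^0(J)$ directly to each $\pi_J$. For every cell $I$ at depth $\ell<k$, defer a reserve $2\epsilon_\ell q^0(I)$ until $I$ opens. These fractions sum to one.

When $I$ opens, send from its reserve the fraction
$$2\epsilon_\ell q^0(J)+q^{\ell+1}(J)-q^\ell(J)$$
of the arrival to each $\pi_J$ with $J\subset I$. These amounts are nonnegative by (6.1) and exhaust the reserve. The total received by $\pi_J$ telescopes to $q^k(J)$. Every parcel reaches its rule after at most two decisions. □

**Theorem 6.2 (Inverse-Ackermann depth suffices).** For $r\ge3$,
$$\mathfrak R^{(r+2)}_{T,H}(L_x,L_u)\le G\big(64\sqrt{HT}+14H\lambda_r(H)\big). \tag{6.2}$$
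In particular,
$$\boxed{\mathfrak R^{(\alpha(H)+3)}_{T,H}(L_x,L_u)\le212\big(L_u\sqrt{HT}+L_xH^{3/2}\sqrt T\big).} \tag{6.3}$$
If $T\ge4H^2$, then $\mathfrak R^{(2)}_{T,H}(L_x,L_u)\le36G\sqrt{HT}$.

*Proof.* If $n\ge\bar H$, the cells in Lemma 6.1 are singletons, and two stages give regret at most $36G\sqrt{HT}$. This case includes $T\ge4H^2$.

Otherwise the cells have length $d=\bar H/n$, and $N=n^2d$. Put $m=\lambda_r(H)$. If $m\le n^2$, Proposition 5.2 gives each cell an $r$-stage rule whose excess loss over each of its ages is at most
$$14\bar H\sqrt{m\log(en^2/m)}\le7\bar H\big(m+\log(en^2)\big)\le7\bar Hm+14\sqrt{\bar HN}.$$
Here we used $\log(en^2)\le2\sqrt n$. If $m>n^2$, any rule has excess loss at most $N\le\bar Hm$. Lemmas 6.1 and 4.1 now give (6.2).

If $\alpha(H)\ge2$, take $r=\alpha(H)+1$. Then $\lambda_r(H)\le3$, and $H\le\sqrt{HT}$ yields (6.3). If $\alpha(H)=1$, then $H\le8$ and the one-stage bound suffices. □

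## 7 Lower Bounds and Minimax Implications

Let $L_u>0$. We say that a round *pays* $\gamma\in[0,1]$ if its cost is $-L_u\gamma u$. Unspecified arrivals and payments are zero. Each construction draws from a finite family of inputs before play. Averaging then supplies a fixed input with the stated expected regret for any given randomized controller.

Write $Z_n$ for a sum of $n$ independent uniform signs. We use the standard bound $\mathbb E|Z_n|\ge\sqrt{n/3}$ [1, Lemma A.2].

### 7.1 The baseline for unrestricted controllers

**Proposition 7.1.** $\mathfrak R_{T,H}(0,L_u)\ge L_u\sqrt{HT}/48$.

*Proof.* Put $b=\lfloor(H-1)/2\rfloor\ge H/4$. Use the $n=\lfloor(T+H)/(2H)\rfloor\ge T/(3H)$ consecutive blocks of length $2H$ whose first halves lie within the horizon. In each block, one unit arrives in each of the first $b$ rounds. The first $b+1$ rounds pay $1/2$. The remaining rounds within the horizon all pay the same fresh uniform bit $\gamma$.

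The deadline keeps each block's resource inside that block. The stock $Y$ left after local round $b+1$ is independent of $\gamma$. The controller earns at most $(b-Y)/2+\gamma Y$, which has mean $b/2$. Age $1$ earns $b/2$, and age $b+1$ earns $\gamma b$. Expected regret is therefore at least
$$L_u\,\mathbb E\max\{0,bZ_n/2\}\ge\frac{L_ub}4\sqrt{n/3}\ge\frac{L_u}{48}\sqrt{HT}.\qquad\square$$

### 7.2 A nested instance for each depth

**Theorem 7.2 (Depth lower bound).** For every $r\ge1$,
$$\boxed{\mathfrak R^{(r)}_{T,H}(0,L_u)\ge\frac{L_u}{168\cdot8^r}\min\{T,\ H\lambda_r(H)\}.} \tag{7.1}$$

In the construction, one hidden age collects full payment on every arrival. The paying rounds lie inside $r$ nested time slots, and each slot conceals a fresh bit until it begins.

**The hidden age.** Number the rounds from zero. Let $B=4^h$ be the largest power of four with $3B\le H$, so that $B>H/12$. Put $\Delta_k=4^{h-k}$. For $k\in[h]$, *digit $k$* of an integer $s$ is $\lfloor s/\Delta_k\rfloor\bmod4$.

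Draw independent uniform bits $\beta_1,\dots,\beta_h$, and define
$$y_k=B+\sum_{k'=1}^k2\beta_{k'}\Delta_{k'}\quad(0\le k\le h),\qquad i^*=y_h.$$
Then
$$0\le y_{k'}-y_k<\Delta_k\qquad(k\le k'). \tag{7.2}$$
In particular, $B\le i^*<2B$. Let
$$E_k=\{t:\lfloor t/(2\Delta_k)\rfloor\equiv\beta_k\pmod2\}.$$
Reducing modulo $4\Delta_k$ and using (7.2) shows that
$$\text{digit $k$ of $s$ is zero}\quad\Longrightarrow\quad s+i^*\in E_k. \tag{7.3}$$

**The arrivals.** Build a deterministic ordered forest with $n$ roots and levels $1,\dots,r$. Each node $v$ has an interval $X_v$ and a digit $k(v)$. The roots have intervals $[3bB,3bB+B)$ for $0\le b<n$.

Traverse the forest depth first, from left to right. When a node $v$ of level less than $r$ is first visited, give it the smallest unused digit. Its children are the maximal subintervals of $X_v$ on which that digit is zero. After the traversal, give the level-$r$ nodes the next unused digits, one each. Lemma 7.4 below checks that $h$ digits suffice.

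Let $k^-(v)$ be the digit of the parent of $v$, or zero for a root. Then $k(v)>k^-(v)$, and $X_v$ has the form $[p_v,p_v+\Delta_{k^-(v)})$.

Set $w_s=1$ if, for some level-$r$ node $v$, the time $s$ lies in $X_v$ and its digit $k(v)$ is zero. Each level retains one quarter of its interval, so the total arrival mass is $nB4^{-r}$.

**The payments.** The *slot* of $v$ is the random interval
$$P_v=\big[p_v+y_{k^-(v)},\ p_v+y_{k^-(v)}+2\Delta_{k^-(v)}\big).$$
The root slots are $[3bB+B,3bB+3B)$ and contain no arrivals.

The children of $v$ have left endpoints that are multiples of $4\Delta_{k(v)}$ and lie between $p_v$ and $p_v+\Delta_{k^-(v)}-4\Delta_{k(v)}$. By (7.2), their slots are disjoint, ordered from left to right, and contained in $P_v\cap E_{k(v)}$. Hence slots of the same level are disjoint, and the left endpoints of all slots are nondecreasing in depth-first order.

Let $\operatorname{dep}(t)$ be the number of slots containing $t$, plus one if $t\in P_v\cap E_{k(v)}$ for a level-$r$ node $v$. Round $t$ pays one if $\operatorname{dep}(t)=r+1$, and zero otherwise. By (7.2) and (7.3), age $i^*$ serves every arrival in a paying round.

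**Lemma 7.3 (One level per decision).** Every $r$-stage controller serves, in expectation, at least a fraction $2^{-r}$ of each arrival in nonpaying rounds.

*Proof.* First we show that flipping $\beta_{k(v)}$ changes neither $P_v$ nor the values $\operatorname{dep}(t)$ for $t<\min P_v$. If $v$ has level $r$, no slot depends on this bit, and only the paying subset of $P_v$ changes. Otherwise, $P_v$ is unchanged because $k^-(v)<k(v)$. Every node $v'$ preceding $v$ has $k^-(v')<k(v)$ and $k(v')\ne k(v)$, so its slot and the set $E_{k(v')}$ are unchanged. All other slots begin at or after $\min P_v$, both before and after the flip.

Fix the controller's random seed. Represent arrival $s$ by a unit interval, represent each split by a subdivision, and follow one point. This gives times
$$s=\tau_0\le\tau_1\le\dots\le\tau_r,$$
where $\tau_{j+1}$ is the review or service time chosen at the end of round $\tau_j$. After booking, repeat the service time. Thus $\tau_r$ is the service round, and $\operatorname{dep}(\tau_0)=0$.

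For $0\le j<r$ and $t\le t'$, consider the event
$$F=\{\tau_j=t,\ \tau_{j+1}=t',\ \operatorname{dep}(t)\le j\}.$$
It is determined by the values of $\operatorname{dep}$ through round $t$, since the arrivals are deterministic.

Take a bit vector in $F$ with $\operatorname{dep}(t')\ge j+2$. There is a unique level-$(j+1)$ node $v$ with $t'\in P_v$, and $t'\in E_{k(v)}$. Since $t\le t'$ and $t\notin P_v$, we have $t<\min P_v$. Flipping $\beta_{k(v)}$ therefore preserves $F$. The flip complements $E_{k(v)}$ and preserves $P_v$, so afterwards $\operatorname{dep}(t')=j+1$.

This map is injective, because $v$ is still the unique level-$(j+1)$ node whose slot contains $t'$. Thus at least half of $F$ has $\operatorname{dep}(t')\le j+1$. Summing over $t,t'$ gives
$$\mathbb P\big(\operatorname{dep}(\tau_{j+1})\le j+1\big)\ge\tfrac12\,\mathbb P\big(\operatorname{dep}(\tau_j)\le j\big).$$
Hence $\mathbb P(\operatorname{dep}(\tau_r)\le r)\ge2^{-r}$. Average over the point and the seed. □

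**Lemma 7.4 (Counting digits).** If $5n+4<\lambda_r(H)$, the forest has at most $h$ nodes.

*Proof.* A nonleaf $v$ has $4^{k(v)-k^-(v)-1}$ children, so the shape of the forest can be defined without reference to $h$. If it has $M$ nodes, we need $3\cdot4^M\le H$. For $r=1$, we have $M=n$ and $3\cdot4^n\le2^{2n+2}<H$.

Let $r\ge2$, and first count the nodes of level less than $r$. A node visited after $c$ digits have been used has at most $4^c$ children. Traversing a subtree with $j$ counted levels therefore raises the counter from $c$ to at most $\Phi_j(c)$, where
$$\Phi_1(c)=c+1,\qquad \Phi_{j+1}(c)=\Phi_j^{\circ4^c}(c+1).$$
Since $A_1^{\circ2}(c)\ge2c+2$,
$$A_1^{\circ4}(c)\ge16^{4^c}\ge\max\{8\cdot4^c,\ 3\cdot4^{4^c}\}. \tag{7.4}$$
We claim that $\Phi_j\le A_{j-1}^{\circ5}$ for $j\ge2$. The case $\Phi_2(c)=4^c+c+1$ follows from (7.4). Inductively, $c+1\le A_j(c)$ gives
$$\Phi_{j+1}(c)\le A_{j-1}^{\circ(5\cdot4^c)}(A_j(c))=A_j(5\cdot4^c+c)\le A_j^{\circ5}(c).$$

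The traversal uses $c_0\le\Phi_{r-1}^{\circ n}(0)$ digits. There are at most $\sum_{c<c_0}4^c$ leaves, so $M\le4^{c_0}$.

For $r=2$, we have $c_0=n$ and $3\cdot4^M\le2^{2^{2n+2}}<H$. For $r\ge3$, the claim gives $c_0\le A_{r-1}(5n)$, and (7.4) yields
$$3\cdot4^M\le A_1^{\circ4}(c_0)\le A_{r-1}(5n+4)<H.\qquad\square$$

*Proof of Theorem 7.2.* If $\lambda_r(H)\le9$, Proposition 7.1 implies (7.1). Otherwise take
$$n=\min\big\{\lfloor T/H\rfloor,\ \lfloor\lambda_r(H)/5\rfloor-1\big\}\ge\tfrac1{14}\min\{T/H,\lambda_r(H)\}.$$
Lemma 7.4 makes the construction possible, and it occupies $3nB\le T$ rounds. By Lemma 7.3, the expected regret against $i^*$ is at least $L_unB8^{-r}$. Finally, $B>H/12$. □

### 7.3 Commitment on arrival

**Theorem 7.5 (One stage).** Uniformly over $3\le H\le T$,
$$\mathfrak R^{(1)}_{T,H}(0,L_u)=\Theta\big(L_u\min\{T,\sqrt{HT\log H}\}\big).$$

*Proof.* Theorem 5.3 gives the upper bound, and Proposition 7.1 covers $H<12$. Otherwise keep $B=4^h$ from Section 7.2, with $h\ge1$. Put $n=\lfloor T/H\rfloor$, $g=\min\{h,n\}$, and $q=\lfloor n/g\rfloor$.

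Assign $q$ blocks of length $3B$ to each digit $k\le g$. In such a block, a unit arrives at each of the first $B$ rounds whose digit $k$ is zero. Draw a fresh uniform bit $\gamma$ for the block. Among its last $2B$ rounds, those with $\lfloor t/(2\Delta_k)\rfloor\equiv\gamma\pmod2$ pay one.

At any arrival time, each later round pays with conditional probability at most $1/2$. A one-stage controller therefore earns at most $gqB/8$ in expectation. In hindsight, let $\beta_k$ be a majority bit among the blocks assigned to $k$. By (7.3), the corresponding age $i^*$ earns $B/4$ in every block that agrees with its majority. The expected regret is at least
$$L_u\frac{gB}8\,\mathbb E|Z_q|\ge L_u\frac B8\sqrt{gn/6}.$$
Since $B=\Theta(H)$ and $h=\Theta(\log H)$, the claim follows. □

### 7.4 The learning horizon and the optimal depth

For $T\ge4$, Asgari proves $\mathfrak R_{T,H}(L_x,0)\ge L_xH^{3/2}\sqrt T/(256\sqrt3)$ [1, Theorem 10.2]. Together with Proposition 7.1, this shows that (6.3) has the unrestricted minimax order.

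For $\Gamma\ge212$, let $r_*(H,\Gamma)$ be the least $r$ such that
$$\mathfrak R^{(r)}_{T,H}(0,1)\le\Gamma\sqrt{HT}\qquad\text{for every }T\ge H.$$
The controller may depend on $T$.

**Theorem 7.6 (Decision-depth hierarchy).**

(a) Fix $r\ge1$. Along any sequence of pairs $3\le H\le T$,
$$\frac{\mathfrak R^{(r)}_{T,H}(0,1)}T\to0\quad\Longleftrightarrow\quad\frac T{H\lambda_r(H)}\to\infty.$$

(b) For every $\Gamma\ge212$ and all sufficiently large $H$,
$$\boxed{\alpha(H)-1\le r_*(H,\Gamma)\le\alpha(H)+3.}$$

*Proof.* Part (a) follows from (5.8) and (7.1). The upper bound in (b) is (6.3).

For $r\ge r_*(H,\Gamma)$, apply (7.1) at $T=H\lambda_r(H)$ to obtain
$$\lambda_r(H)\le(168\Gamma)^2\,64^r.$$
For $r\ge2$,
$$A_{r+1}(3)=A_r(4)=A_{r-1}(A_r(3))\ge2^{A_r(3)}.$$
Hence there is $r_0=r_0(\Gamma)\ge3$ with $A_r(3)\ge(168\Gamma)^264^r$ for all $r\ge r_0$. Taking $r=\max\{r_*,r_0\}$ gives
$$H\le A_{r-1}(\lambda_r(H))\le A_{r-1}(A_r(3))=A_{r+1}(3).$$
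Thus $\alpha(H)\le\max\{r_*,r_0\}+1$. Once $\alpha(H)>r_0+1$, this forces $r_*\ge\alpha(H)-1$. □

## 8 Future Research Directions

For fixed $r\ge2$, our results locate the horizon at which learning starts and give the optimal order for $T\ge4H^2$. They do not determine the regret at every intermediate horizon. The additive gap in Theorem 7.6(b) also remains.

The routing construction simulates many rules and experts. It would be useful to obtain the same depth with a running time close to that of the binary-tree controller. Another question is what happens when the limit applies to the average number of decisions per unit, rather than the maximum.

## 9 Conclusion

Postponing allocation decisions is necessary for optimal regret under a hard deadline, but far fewer decisions are needed than a binary tree uses. For jointly convex costs, $\alpha(H)+3$ decisions per unit preserve the regret order of [1]. For consumption-only costs and large $H$, no controller attains that order at all horizons with fewer than $\alpha(H)-1$. For each fixed depth $r$, those costs become learnable at the horizon scale $H\lambda_r(H)$.

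## A Supporting Lemmas

### A.1 Exponential weights

Suppose the losses of $M$ experts lie, in each of $n$ rounds, in an interval of length one. Exponential weights with step $\eta$ has regret at most
$$\frac{\log M}\eta+\frac{\eta n}8, \tag{A.1}$$
which equals $\sqrt{(n/2)\log M}$ for the best step [16, Theorem 2.2].

**Lemma A.1 (Two delayed experts).** With two such experts, suppose the weights in round $s$ use only rounds $s'\le s-d$, where $d\ge1$. The regret over $N$ rounds is at most $1/\eta+\eta dN$.

*Proof.* The delayed and undelayed log odds differ by at most $\eta d$. The probabilities, and hence the losses, differ by at most $\eta d/4$. Add this error to (A.1). □

### A.2 Adaptive steps on a disc

**Lemma A.2 (Suffix regret; cf. [8]).** For $g_1,\dots,g_n\in\mathbb R^2$, put $\Sigma_b=(\sum_{b'\le b}\|g_{b'}\|^2)^{1/2}$. Start at $\nu_1=0$, and let $\nu_{b+1}$ be the projection of $\nu_b-g_b/\Sigma_b$ onto the unit disc, with no move while $\Sigma_b=0$. For every $\nu$ in the disc and every $b_0$,
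$$\sum_{b=b_0}^n\langle g_b,\nu_b-\nu\rangle\le3\Sigma_n.$$

*Proof.* Terms with $\Sigma_b=0$ vanish. For the others, nonexpansiveness of the projection gives
$$\langle g_b,\nu_b-\nu\rangle\le\frac{\Sigma_b}2\big(\|\nu_b-\nu\|^2-\|\nu_{b+1}-\nu\|^2\big)+\frac{\|g_b\|^2}{2\Sigma_b}.$$
Squared distances are at most four and $\Sigma_b$ is nondecreasing, so the first terms sum to at most $2\Sigma_n$. The second term is at most $\Sigma_b-\Sigma_{b-1}$. □

## References

[1] K. Asgari. Deadline-constrained online allocation. Preprint.

[2] M. A. Khojastepour and A. Sabharwal. Delay-constrained scheduling: Power efficiency, filter design, and bounds. In *IEEE INFOCOM*, 2004.

[3] G. Farina, C. Kroer, and T. Sandholm. Online convex optimization for sequential decision processes and extensive-form games. In *AAAI*, 2019.

[4] K. Asgari and M. J. Neely. Online constrained control of storage systems via simplex disturbance-action policies. arXiv:2609.07690, 2026.

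[5] K. Asgari. Optimal regret for online storage control via cumulative policies. arXiv:2609.21262, 2026.

[6] M. J. Weinberger and E. Ordentlich. On delayed prediction of individual sequences. *IEEE Transactions on Information Theory*, 48(7), 2002.

[7] R. Kumar, S. Dean, and R. Kleinberg. Online convex optimization with unbounded memory. In *NeurIPS*, 2023.

[8] J. Duchi, E. Hazan, and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *Journal of Machine Learning Research*, 12, 2011.

[9] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 6(1), 1956.

[10] V. Vovk, A. Takemura, and G. Shafer. Defensive forecasting. In *AISTATS*, 2005.

[11] M. Herbster and M. K. Warmuth. Tracking the best expert. *Machine Learning*, 32, 1998.

[12] S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. In *COLT*, 2009.

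[13] M. A. Bender, M. Farach-Colton, S. P. Fekete, J. T. Fineman, and S. Gilbert. Reallocation problems in scheduling. arXiv:1305.6555, 2013.

[14] J. Altschuler and K. Talwar. Online learning over a finite action set with limited switching. arXiv:1803.01548, 2018.

[15] N. Alon and B. Schieber. Optimal preprocessing for answering on-line product queries. Technical Report 71/87, Tel Aviv University, 1987. arXiv:2406.06321.

[16] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
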